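# A Direct Proof of the SMEB Error Bound for Unsupported Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Mullins, Miklau, and Sheldon: the mean output of their SMEB mechanism is an upper bound on the expected error of a linear workload. The proof consists of two displayed estimates. It replaces the utility theorem for the exponential mechanism, and the entropy argument behind that theorem, with the scalar inequality $te^t \ge -1/e$. The same estimates yield the smallest valid replacement for the logarithmic term in the bound.

## 1 Introduction

Mechanisms for private query release often measure a few linear queries with noise and reconstruct the answers to many others. When a target query lies outside the span of the measured queries, its reconstruction error depends on the private data. Mullins, Miklau, and Sheldon [1] proposed the Select-Measure-Estimate Bound (SMEB) mechanism to assess this error. Adapting a technique from AIM [2], it selects a poorly answered candidate query, measures its error, and adds a margin in case a worse candidate was missed.

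Their main result [1, Theorem 2] says that the output is an unbiased estimate of a valid error bound. Its proof passes through four lemmas and three auxiliary theorems. The central step, that the margin is large enough, is quoted from the utility theory of the exponential mechanism. The shortest earlier proof of that step known to us estimates the normalizing constant and the entropy of the selection distribution [3].

**Contributions.** We prove the theorem of [1], with the same hypotheses and constants, from the definition of the mechanism. Once the margin is absorbed into the scores, only the sign of a finite sum matters, and a single term of that sum outweighs all the negative ones. Neither the normalizing constant nor the entropy has to be estimated. The argument also applies unchanged to a smaller margin, which we show is optimal.

## 2 Preliminaries

We follow the setting of [1]. A database is a vector $x$ of $n$ counts, and a workload is a real matrix with $n$ columns whose rows are linear queries. We say that $W$ *supports* $W'$ if every row of $W'$ lies in the row space of $W$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|V\|_{1,1} = \sum_{i,j}|V_{ij}|$. Logarithms are natural.

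### 2.1 Differential Privacy

SMEB is assembled from two standard mechanisms, of which we need only the output distributions. Given finitely many candidates whose scores have sensitivity $\Delta_1 > 0$, the *exponential mechanism* [4] with budget $\epsilon$ selects candidate $j$ with probability proportional to $\exp(\mathrm{Score}_j/\lambda)$, where

$$\lambda = 2\Delta_1/\epsilon.$$

The *Gaussian mechanism* with scale $\sigma$ answers a query $c$ of sensitivity $\Delta_2(c)$ by $c^Tx + z$, where $z \sim \mathcal N(0, \sigma^2\Delta_2(c)^2)$ is fresh noise.

### 2.2 Private Query Release

A measured workload $M$ has noisy answers $\tilde y = Mx + b$, where $b \sim \mathcal N(0, \tau^2 \mathbb I)$. Thus $\tau$ is the quantity written $\sqrt{\mathrm{Var}(b_1)}$ in [1]. As in the Matrix Mechanism [5], a target workload $Q$ is answered by $QM^+\tilde y$, where $M^+$ is the Moore-Penrose pseudoinverse. We use only its defining property $MM^+M = M$. The residual and the expected workload error are

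$$r = x - M^+\tilde y, \qquad Err_{\tilde y}(Q) = \mathbb E\,\|Qr\|_2.$$

The database and all workloads are fixed throughout.

## 3 The Select-Measure-Estimate Bound

Algorithm 1 recalls SMEB for a candidate workload $C$ with rows $c_1^T, \dots, c_N^T$. It uses a decomposition $Q = Q_M + VC$ in which $M$ supports $Q_M$. In [1] the decomposition is chosen to minimize $\|V\|_{1,1}$, but any fixed choice is allowed.

> **Algorithm 1: SMEB [1]**
>
> **Data:** $x$, $M$, $\tilde y$, $C$, a decomposition $Q = Q_M + VC$, privacy budget $\rho$
>
> **Result:** $\hat\beta_Q$
>
> $\epsilon \leftarrow 2\sqrt\rho$, $\quad\sigma \leftarrow 1/\sqrt\rho$
>
> **select** a row $c^*$ of $C$ by the exponential mechanism with budget $\epsilon$ and $\mathrm{Score}_j = |c_j^Tr|$
>
> **measure** $\tilde a \leftarrow c^{*T}x + z$ by the Gaussian mechanism with scale $\sigma$
>
> **estimate** $\hat\beta_C \leftarrow |\tilde a - c^{*T}M^+\tilde y| + \lambda\log N$
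>
> **estimate** $\hat\beta_Q \leftarrow \tau\|Q_MM^+\|_F + \hat\beta_C\|V\|_{1,1}$

The last line is the estimator defined in [1, Theorem 2]. The pseudocode in [1] prints $\sqrt{\Delta_2(Q_M)\sigma}$ in place of $\tau$, and we follow the theorem.

The main task is to show that $\hat\beta_C$ is, on average, at least the largest score. For each candidate, let $t_j$ be its score plus the margin $\lambda \log N$ minus the largest score, measured in units of $\lambda$. A common shift of the scores does not affect the exponential mechanism, so candidate $j$ has selection weight $e^{t_j}$. It therefore suffices that $\sum_j t_je^{t_j} \ge 0$. The top candidate contributes $N\log N$, and each of the others subtracts at most $1/e$.

We now state the results. Theorem 1 is the main theorem of [1], and Theorem 2 determines how far the margin can be lowered. Appendix A contains both proofs.

**Theorem 1.** *(Workload Error Bound; [1, Theorem 2]) Let $Q = Q_M + Q_C$, where $C$ supports both $Q$ and $M$, and $M$ supports $Q_M$. Then $Q_C = VC$ for some $V$. For any such $V$, set*

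$$\beta_C = \mathbb E_{c^*,\tilde a,\tilde y}\,\big|\tilde a - c^{*T}M^+\tilde y\big| + \frac{2\Delta_1}{\epsilon}\log N, \qquad \beta_Q = \tau\|Q_MM^+\|_F + \beta_C\|V\|_{1,1}.$$

*Then $Err_{\tilde y}(Q) \le \beta_Q$ and $\mathbb E[\hat\beta_Q] = \beta_Q$.*

**Theorem 2.** *(Optimal Margin) Fix $N \ge 1$ and $L \ge 0$, and replace $\log N$ by $L$ in $\hat\beta_C$ and $\beta_C$. The conclusions of Theorem 1 hold for all instances with $N$ candidates if and only if $Le^L \ge (N-1)/e$.*

**Example 1.** *With $N = 1000$ candidates, an analyst may use $L = 4.43$ instead of $\log N \approx 6.91$. This lowers the margin by more than a third. It costs no privacy, since it only shifts the output by a public constant.*

## 4 Comparison with Earlier Proofs

As a baseline, we take the proof in [1] completed by the entropy argument of Bassily et al. [3]. That argument remains in current use; see, for instance, [6, Lemma 3]. If $p$ is the selection distribution and $H(p)$ its entropy, it combines three facts:

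- the identity $\sum_j p_j\,\mathrm{Score}_j = \lambda\log\sum_j e^{\mathrm{Score}_j/\lambda} - \lambda H(p)$;
- the bound $\lambda\log\sum_j e^{\mathrm{Score}_j/\lambda} \ge \max_j \mathrm{Score}_j$;
- the bound $H(p) \le \log N$, which in turn rests on Jensen's or Gibbs' inequality.

Our proof replaces all three by the minimum of the one-variable function $te^t$. This is the substantive simplification. It is also sharper than the entropy argument, which stops at $\log N$. A smaller saving comes from bounding $\|Qr\|_2$ by the largest score before taking expectations, which removes the entry-by-entry accounting of [1, Lemmas 2 and 3]. The remaining ingredients are retained from [1] and proved where they are used: the split of $Q$, the second moment of the supported part, and the fact that centered noise cannot decrease an expected absolute value.

The sign argument has precedents. Subtracting a target value from a ratio and discarding the denominator is standard in fractional programming [7]. We recall the termwise use of $ue^{-u} \le 1/e$ for softmax averages from de Farias and Van Roy [8]; without the shift by the margin, it gives a bound linear in $N$.

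The threshold in Theorem 2 is the Lambert function value $W_0((N-1)/e)$, and we do not claim it as a new constant for softmax averages. Kim, Papamakarios, and Mnih [9] obtain it in their analysis of self-attention, written as $\phi^{-1}(N-1)$ with $\phi(u) = ue^{u+1}$. McKenna and Sheldon [10, Proposition 4] show that the exponential mechanism has its worst case when all scores but the largest are equal. Our example for Theorem 2 has this form.

## 5 Limitations and Future Work

As in [1], the guarantee concerns the mean of $\hat\beta_Q$, and an individual run may fall below the expected error. Theorem 2 establishes optimality only for margins $\lambda L$ with $L$ depending on $N$ alone, and its example is a worst case in which nothing has been measured. It would be useful to know how much smaller the margin can be for structured candidate workloads such as marginals.

## A Proofs

**Proof of Theorem 1.**

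*Proof.* The rows of $Q$ and $Q_M$ lie in the row space of $C$, so those of $Q_C = Q - Q_M$ do too. Hence $Q_C = VC$ for some $V$. All expectations are finite because the noise is Gaussian and $C$ is finite, and $\mathbb E[\hat\beta_Q] = \beta_Q$ by linearity.

Condition on $\tilde y$, which fixes $r$. Put $s = \max_j |c_j^Tr|$, $L = \log N$, and $t_j = L + (|c_j^Tr| - s)/\lambda$. Row $j$ is selected with probability $e^{t_j}/Z$, where $Z = \sum_i e^{t_i} > 0$. When it is selected, $\hat\beta_C - s = |c_j^Tr + z| + \lambda L - s$. This has mean at least $\lambda t_j$, since $\mathbb E|c_j^Tr + z| \ge |c_j^Tr + \mathbb E z| = |c_j^Tr|$.

Some $t_j$ equals $L$, and $te^t \ge -1/e$ for every real $t$, the minimum being at $t = -1$. Therefore

$$\mathbb E[\hat\beta_C \mid \tilde y] - s \;\ge\; \frac{\lambda}{Z}\sum_{j=1}^N t_je^{t_j} \;\ge\; \frac{\lambda}{Z}\Big(Le^L - \frac{N-1}{e}\Big) \;\ge\; 0. \tag{1}$$

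The last step is an equality for $N = 1$, and otherwise $Le^L \ge N\log 2 > N/e$. Averaging over $\tilde y$ gives $\mathbb E[s] \le \beta_C$.

Since $M$ supports $Q_M$ and $MM^+M = M$, we have $Q_MM^+M = Q_M$, so $Q_Mr = -Q_MM^+b$. Thus

$$\|Qr\|_2 \;\le\; \|Q_Mr\|_2 + \|VCr\|_1 \;\le\; \|Q_MM^+b\|_2 + s\,\|V\|_{1,1}. \tag{2}$$

The variable $\|Q_MM^+b\|_2$ has second moment $\tau^2\|Q_MM^+\|_F^2$, and hence mean at most $\tau\|Q_MM^+\|_F$. Taking expectations in (2) gives $Err_{\tilde y}(Q) \le \beta_Q$. □

The second theorem follows by examining when (1) is tight.

**Proof of Theorem 2.**

*Proof.* The preceding proof uses the value of $L$ only in the last step of (1). Hence $Le^L \ge (N-1)/e$ is sufficient.

Conversely, suppose $Le^L < (N-1)/e$. Take $n = N$, $C = \mathbb I$, $M = Q_M = 0$, and $Q = V = (1, 0, \dots, 0)$. Let $x = (k+1, k, \dots, k)^T$ for a positive integer $k$, and let $\rho = (L+1)^2$. The scores and the candidate queries have sensitivity $1$, so $\lambda = 1/(L+1)$. Moreover,

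$$r = x, \qquad Err_{\tilde y}(Q) = s = k+1, \qquad \beta_Q = \beta_C.$$

Here $t_1 = L$ and $t_j = -1$ for $j > 1$. Thus $Z$ does not depend on $k$, and the second step of (1) is an equality. The slack in the first step is an average of the quantities

$$\mathbb E|x_j + z| - x_j = 2\,\mathbb E\max(0, -x_j - z),$$

which tend to $0$ as $k \to \infty$ by dominated convergence. It follows that

$$\beta_Q - Err_{\tilde y}(Q) \;\longrightarrow\; \frac{\lambda}{Z}\Big(Le^L - \frac{N-1}{e}\Big) < 0,$$

so the bound fails for all sufficiently large $k$. □
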